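# EANA with a Secret Initialization: Differential Privacy on Every Dataset

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Embedding-aware noise addition (EANA) adds Gaussian noise only to the embedding rows that a batch uses. It is regarded as giving up differential privacy (DP), because the positions of the noise reveal the items in the batch. Its published guarantee is data-dependent: the loss must be linear and every item must be frequent. This paper asks whether EANA protects a record whose items are rare or unique. We show that it does. If the initial table is Gaussian, has enough variance, and is not released, then the final model satisfies ordinary worst-case $(\varepsilon,\delta)$-DP for every loss. With Poisson batches of any size, $K$ epochs, noise multiplier $z$, and at most $s$ lookups per record, we obtain $\varepsilon=\tilde O(\sqrt{sK}/z)$. The required initial variance does not grow with the size of the dataset or the vocabulary, although training may erase the initialization entirely. We also prove that the factor $\sqrt s$ is necessary, and that in the worst case a single epoch gains nothing from subsampling.

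**KEYWORDS:** differential privacy, embedding models, sparse noise, random initialization

## 1 INTRODUCTION

A training record for a recommendation model uses a few rows of a very large embedding table. DP-SGD [1] nevertheless perturbs every row at every step. Berlowitz et al. [4] proposed EANA, which perturbs only the rows in use, and reported a 54-fold speedup. They present the loss of DP as the price of this speed. For the final model, they prove a Rényi divergence bound when the loss is linear and each coordinate is used by at least $C_0$ records.

That hypothesis fails on a long-tailed catalog, and it fails for exactly those records that are easiest to identify. If nobody else uses an item, nobody else adds noise to its row. Such a row does have one other source of randomness, its initial value, which the analysis in [4] treats as a constant. This suggests a question:

> *Is EANA differentially private in the ordinary sense, with no assumption on the dataset, once its random initialization is counted?*

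For a linear loss, the initial value survives as additive noise in the output. For a general loss it need not. Other records can pull a row to a known position, watch it for an extra noise addition, and write what they see into other parameters. A DP guarantee has to rule out every such dataset, however long the training runs.

We show that clipping rules them out. Our **key contributions** are the following.

- We prove worst-case $(\varepsilon,\delta)$-DP for the final model of EANA (Theorem 3.1 and Corollary 3.2). No item needs to be frequent, the order of the records may be fixed and public, and the loss need not be convex or smooth.
- We show that the cost relative to DP-SGD on a fixed schedule with unit batches is a factor $\sqrt s$, up to logarithms (Theorems 3.1 and 4.1). Given enough initial variance, the embedding dimension enters only logarithmically.
- We identify three ways in which the noise leaks membership, and give an attack for each. We also show that one of them survives arbitrarily small sampling rates (Section 4).

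**Related Work:** Previous approaches obtain DP by changing the algorithm. Zhang et al. [17] and Ghazi et al. [9] privately select the rows to update. LazyDP [12] postpones the noise owed to idle rows, and produces a model equivalent to that of DP-SGD. Ghazi et al. [8] study optimization rates with sparse gradients. The guide of Ponomareva et al. [13] warns that DP guarantees fail unless weights with zero gradient also receive noise.

Privacy amplification by iteration [2, 7] exploits hidden iterates, but it needs contractive updates and noise whose law does not depend on the data. Annamalai [3] constructs a loss for which the final model of DP-SGD leaks as much as its whole trajectory. For EANA the trajectory can reveal membership with certainty, so our result excludes such a construction in our parameter range.

The closest question we know is that of Gupta et al. [10]. They ask whether zeroth-order descent, whose noise also vanishes with the gradient, becomes private under random initialization, and their answer is negative. Hyland and Tople [11] study the privacy effect of random seeds empirically. Ye et al. [15] study initialization through its effect on gradient norms under dense noise. We know of no earlier worst-case DP guarantee for EANA.

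## 2 BACKGROUND

### 2.1 Embedding Models and EANA

A model $\theta$ consists of dense parameters and a table with rows in $\mathbb R^k$. A record $x$ *looks up* a set $S(x)$ of at most $s$ rows, and we write $d=sk$. Its clipped gradient $g(\theta;x)$ is a measurable function of Euclidean norm at most $L$. It depends only on, and is supported on, the dense parameters and the rows in $S(x)$. We assume nothing else about the loss. Sampled negatives count as lookups. Losses that couple the records of a batch are outside this per-record model.

**Algorithm 1** EANA [4], with the initialization made explicit

1. Draw every row of $\theta_0$ independently from $\mathcal N(0,\tau^2I_k)$. Initialize the dense parameters independently of the table and the data.
2. For $t=1,\dots,T$, take a batch $B_t$ and set
$$\theta_t=\theta_{t-1}-\eta\Big(\sum_{x\in B_t}g(\theta_{t-1};x)+\sigma N_t\Big).$$
Here $N_t$ is standard Gaussian on the dense parameters and on the rows that $B_t$ looks up, and is zero elsewhere.
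3. Release only $\theta_T$.

Division by a fixed batch size is absorbed into $\eta$ and $\sigma$. In [4], the looked-up rows are identified with those having nonzero gradient. When the two differ we mean the looked-up rows, and Section 4.2 shows that this choice matters. Two ratios govern the analysis:
$$z=\sigma/L,\qquad \rho=\tau^2/(\eta\sigma)^2 .$$
The first is the noise multiplier. The second is the initial variance, measured in noise additions.

### 2.2 DP and Gaussian Tools

Datasets are neighbors if $D'=D\cup\{x_*\}$.

**Definition 2.1.** *Two laws $P,P'$ are $(\varepsilon,\delta)$-indistinguishable if $P(\mathcal S)\le e^\varepsilon P'(\mathcal S)+\delta$ for every event $\mathcal S$, and likewise with $P,P'$ exchanged. An algorithm is $(\varepsilon,\delta)$-DP if this holds for its outputs on all neighboring datasets.*

We write $|\cdot|$ for the Euclidean norm and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Throughout, $q\ge4$. We use four standard facts.

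**Moments.** For a standard Gaussian $N$ in $\mathbb R^n$,
$$\|N\|_q\le\sqrt{n+q-2}\le\sqrt{nq}.\tag{1}$$

**Gaussian martingale steps** [16]. If $Z$ is standard Gaussian and independent of $(M,V)$, then
$$\|M+\langle Z,V\rangle\|_q^2\le\|M\|_q^2+q\|V\|_q^2.\tag{2}$$
Indeed, the heat equation and Hölder's inequality bound the derivative of $t\mapsto\|M+\sqrt t\langle Z,V\rangle\|_q^2$ by $(q-1)\|V\|_q^2$.

**Transportation** [14]. If $\mathrm{KL}(\pi\,\|\,\mathcal N(t,1))\le y^2/2$, then $W_2(\pi,\mathcal N(t,1))\le y$. In particular, the mean of $\pi$ is within $y$ of $t$, and its standard deviation is at most $1+y$.

**Composition** [6]. Call $P,Q$ *$\mu$-close* if one Markov kernel maps $\mathcal N(\mu,1)$ to $P$ and $\mathcal N(0,1)$ to $Q$. By Blackwell's theorem, this is the relation that defines $\mu$-Gaussian DP. It is preserved by post-processing. Suppose two processes start with identically distributed variables and then draw Gaussian vectors of identity covariance, whose means depend on the past. If, for each common past, the two means at step $t$ differ by at most $c_t$, then the processes are $(\sum_tc_t^2)^{1/2}$-close.

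For $\mu$-close laws,
$$|P(\mathcal S)^{1/q}-Q(\mathcal S)^{1/q}|\le\mu/\sqrt q.\tag{3}$$
To see this, let $\alpha(x)$ be the probability that the kernel maps $x$ into $\mathcal S$, and let $v(t)=\mathbb E\,\alpha(t+N)$. Then $|v'|=|\mathbb E[\alpha(t+N)N]|\le v^{1-1/q}\sqrt q$.

## 3 PRIVACY FROM THE INITIALIZATION

A record $x_*$ affects training through its gradient and through the noise it triggers. The gradient is handled as in DP-SGD. The difficulty is the noise on rows that no other member of its batch looks up. Increasing $\sigma$ does not obviously help, because this noise is itself the signal.

To detect an extra noise addition, an observer needs to know fairly precisely where the row was just before it. The secret initialization supplies uncertainty about that position at the start. Afterwards, the model can learn about a row or move it only by looking it up. Each lookup acts through a clipped gradient and also adds fresh noise to the row. We show that the row therefore keeps enough uncertainty to conceal one more addition, even after its initial value has been forgotten.

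### 3.1 Theoretical Analysis

First fix the schedule. The run on $D$ uses arbitrary batches $B_1,\dots,B_T$, possibly empty. The run on $D'$ adds $x_*$ to at most $K$ of them. A row is *solo at step $t$* if $x_*$ is added to $B_t$ and looks it up, while no record of $B_t$ does. Let $\kappa\ge1$ be such that each row that is ever solo is looked up by at most $\kappa$ records of each $B_t$. For unit batches, $\kappa=1$.

**Theorem 3.1.** *Let $R$ be a power of two with $2\le R\le2\rho$, and put*
$$\lambda=\frac{\kappa\sqrt s}{z},\qquad \Gamma=\lambda\sqrt K+\lambda K\sqrt{\frac dR}+\frac{K\sqrt d}{R}.$$
*For every loss, the laws $P,P'$ of the two final models satisfy*
$$|P(\mathcal S)^{1/q}-P'(\mathcal S)^{1/q}|\le7\,\Gamma\log_2R\tag{4}$$
*for all events $\mathcal S$ and all $q\ge4$. If $\Gamma\log_2R\le1/40$ and $0<\delta\le e^{-4}$, they are $(\varepsilon,\delta)$-indistinguishable with*
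$$\varepsilon=27\,\Gamma\log_2R\,\ln(1/\delta).$$

Under Poisson sampling, $\kappa$ is logarithmic with high probability, for every dataset and batch size. The reason is that a row with many lookups per batch is almost never solo.

**Corollary 3.2.** *Suppose each record joins each batch independently with probability $p$. For $0<\delta\le e^{-4}$, put*
$$K=2pT+\ln\frac2\delta,\qquad \kappa=3\ln\frac{2sT}{\delta},\qquad R_0=dK+z\sqrt{kK},$$
$$\varepsilon=\frac{81\,\kappa\sqrt{sK}}{z}\,\log_2(2R_0)\,\ln\frac1\delta .$$
*If $\rho\ge R_0$ and $\varepsilon\le1$, then EANA is $(\varepsilon,2\delta)$-DP.*

The proof rests on the following lemma, whose bound does not depend on the dimension of $G$.

**Lemma 3.3.** *Let $P,Q$ be $\mu$-close laws of a pair $(G,O)$, with $\mu>0$ and $G$ integrable. Suppose that under $Q$, the vector $G$ is standard Gaussian and independent of $O$. Then, under $P$,*
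$$\big\|\mathbb E_P[G\mid O]\big\|_q\le2\mu\sqrt q.$$

*Proof.* Let $M=\mathbb E_P[G\mid O]$. Fix $u>0$, let $A=\{|M|>u\}$, and suppose that $P(A)=e^{-y^2/2}>0$ with $y\ge0$. We claim that $u<\mu(2+y)$.

Let $\alpha(x)$ be the probability that the kernel maps $x$ into $A$, and let $\varphi$ be the standard normal density. Define
$$v(t)=\int\alpha(x)\varphi(x-t)\,dx,\qquad \pi_t(x)=\frac{\alpha(x)\varphi(x-t)}{v(t)} .$$
The kernel conditioned on $A$ maps $\pi_\mu$ to $P(\cdot\mid A)$ and $\pi_0$ to $Q(\cdot\mid A)$. The statistic $\langle G,M/|M|\rangle$ has mean greater than $u$ under $P(\cdot\mid A)$, and is standard normal under $Q(\cdot\mid A)$. Transportation and data processing give
$$u^2<2\,\mathrm{KL}(\pi_\mu\|\pi_0).$$

Write $v(t)=e^{-y(t)^2/2}$ with $y(t)\ge0$, so that $y(\mu)=y$. Since $\alpha\le1$, we have $\mathrm{KL}(\pi_t\|\mathcal N(t,1))\le y(t)^2/2$. Hence $\pi_t$ has mean within $y(t)$ of $t$ and standard deviation at most $1+y(t)$. That mean equals $t+(\ln v)'(t)$, so $y(\cdot)$ is 1-Lipschitz.

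The laws $\pi_t$ form an exponential family, which gives
$$2\,\mathrm{KL}(\pi_\mu\|\pi_0)=2\int_0^\mu t\operatorname{Var}(\pi_t)\,dt\le\mu^2(1+y+\mu)^2 .$$
Also $\ln(\pi_\mu/\pi_0)=\mu(x-\mu)+\mu^2/2+\ln(v(0)/v(\mu))$, which gives
$$2\,\mathrm{KL}(\pi_\mu\|\pi_0)\le(\mu+y)^2 .$$
The first bound proves the claim when $\mu\le1$, and the second when $\mu\ge1$.

It follows that $P(|M|>\mu(2+x))\le e^{-x^2/2}$ for all $x\ge0$. The right side is the tail of the norm of a two-dimensional standard Gaussian. By (1), $\|M\|_q\le\mu(2+\sqrt q)\le2\mu\sqrt q$. □

*Proof of Theorem 3.1.* Rescale the model to $w=\sqrt2\,\theta/(\eta\sigma)$. A noise addition now has variance 2 per coordinate, and the initial table has variance $2\rho$. Each record moves the model by at most $\sqrt2/z$. Let $b_t(w)$ be the total move due to the gradients of $B_t$.

**Step 1: Separate the gradient of $x_*$ from its noise.** Let $t_1<t_2<\cdots$ be the steps that contain $x_*$, and let $J_e$ be the set of solo rows at step $t_e$. Let $Z_e$ be independent standard Gaussians on these rows. For a vector $(a_e)$, consider the run on $D$ in which $a_eZ_e$ is added at the end of step $t_e$. Let $F((a_e))$ be the probability that its output lies in $\mathcal S$, and put $f(a)=F(a,\dots,a)$.

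Then $f(0)=P(\mathcal S)$. The run with $a=\sqrt2$ has the same noise pattern as the run on $D'$, and lacks only the gradients of $x_*$. These two runs are $(\sqrt K/z)$-close, so (3) gives
$$|f(\sqrt2)^{1/q}-P'(\mathcal S)^{1/q}|\le\lambda\sqrt K.\tag{5}$$

**Step 2: Split the remaining noise.** As in [2], write the noise of step $t$ as a sum of two independent Gaussians, here $\zeta_t+\xi_t$, each of variance 1 on the coordinates that receive noise under $B_t$. Define
$$Y_t=b_t(w_{t-1})+\zeta_t,\qquad\text{so that}\qquad w_t=w_0+\sum_{i\le t}\xi_i+\sum_{t_e\le t}a_eZ_e+\sum_{i\le t}Y_i .$$
Write each initial row as a sum of $R$ independent standard Gaussians and an independent remainder of variance $2\rho-R$. The *increments* of a row are these $R$ pieces, followed by its components of $\xi_t$ at the steps where $B_t$ looks it up.

Call the increments, the remainders, the dense parts of $w_0$ and $\xi_t$, and the $Z_e$ the *hidden variables*. They are mutually independent, and their law does not depend on the gradients. Given them, the sequence $(Y_t)$ is a Gaussian process of the kind covered by composition.

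Fix $e$. For $j\in J_e$, let $\xi^j_1,\dots,\xi^j_R$ be the last $R$ increments of row $j$ before step $t_e$, most recent first. Put
$$\xi=(\xi^j_1)_{j\in J_e},\qquad U=\Big(R^{-1/2}\sum_{i\le R}\xi^j_i\Big)_{j\in J_e}.$$
Both are standard Gaussian of dimension at most $d$. Let $W$ list all hidden variables through step $t_e$ other than $Z_e$ and the $\xi^j_i$. Define
$$O=(U,W,Y_1,\dots,Y_{t_e}),\qquad V=\mathbb E\big[\xi-U/\sqrt R\;\big|\;O\big].$$
Without gradients, $V$ would vanish by symmetry. It measures how far training has singled out the latest increments.

**Step 3: Bound $V$.** We claim that
$$\mathbb E\big[\,|V|^q\mid U,W\big]^{1/q}\le A:=3\lambda\sqrt q\,\log_2R.\tag{6}$$
Fix $j\in J_e$. For $r=1,2,4,\dots,R/2$, define the Haar coefficient
$$G_r=\frac1{\sqrt{2r}}\Big(\sum_{i\le r}\xi^j_i-\sum_{r<i\le2r}\xi^j_i\Big).$$
The vector $G_r/\sqrt{2r}$ is the average of the last $r$ increments minus the average of the last $2r$. Telescoping gives
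$$\xi^j_1-U_j/\sqrt R=\sum_rG_r/\sqrt{2r}.\tag{7}$$

For a given $r$, define a comparison process. At each step $t\le t_e$ that comes after the creation of $\xi^j_{2r}$, delete from $b_t$ the gradients of the records that look up row $j$. Keep all the noise.

Each affected step creates one of $\xi^j_1,\dots,\xi^j_{2r-1}$, because $B_{t_e}$ does not look up $j$. So fewer than $2r$ steps change, each by at most $\sqrt2\kappa/z$. Given $(U,W)$, the two laws of $(G_r,O)$ are therefore $\mu$-close with
$$\mu=\sqrt{2r}\cdot\sqrt2\,\kappa/z .$$

In the comparison process, no remaining gradient reads row $j$ after $\xi^j_{2r}$ has entered it. By induction on $t$, the sequence $Y_1,\dots,Y_{t_e}$ does not depend on $\xi^j_1,\dots,\xi^j_{2r}$. Thus $O$ involves these increments only through their sum, which is independent of $G_r$. Lemma 3.3 applies conditionally on $(U,W)$. It bounds the conditional $L^q$ norm of $\mathbb E[G_r\mid O]/\sqrt{2r}$ by $2\sqrt2\,\kappa\sqrt q/z$.

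This bound is the same at every scale. By (7), the conditional $L^q$ norm of $V_j$ is at most $3\kappa\sqrt q\,\log_2R/z$. Minkowski's inequality in $L^{q/2}$, applied to $|V|^2=\sum_j|V_j|^2$, gives (6).

**Step 4: Differentiate in $a_e$.** Abbreviate $Z=Z_e$ and $a=a_e$, and let $X=\sqrt R\,U+aZ$. The model $w_{t_e}$ is a function of $(X,W,Y_1,\dots,Y_{t_e})$. By the Markov property, so is the conditional probability $\psi$ of ending in $\mathcal S$, given everything through step $t_e$. This function does not depend on $a$, and $F=\mathbb E\psi$.

No step through $t_e$ reads the latest increments $\xi$. Hence $\xi$, $Z$ and the tuple
$$\Omega=(\sqrt R\,U-\xi,\ W,\ Y_1,\dots,Y_{t_e})$$
are independent. Both $X$ and $\psi$ are functions of $\Omega$ and $\xi+aZ$. Differentiating the Gaussian density of $\xi+aZ$ given $Z$ yields
$$\partial_{a_e}F=\mathbb E[\psi\langle Z,\xi\rangle].\tag{8}$$
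The centered Gaussian $Z-a\xi$ is independent of $(\xi+aZ,\Omega)$, so
$$\mathbb E[\psi\langle Z-a\xi,X\rangle]=0 .$$
Subtract $1/R$ times this identity from (8), and condition on $(O,Z)$. This leaves $\psi$ and $X$ unchanged and replaces $\xi$ by $V+U/\sqrt R$. We obtain $\partial_{a_e}F=\mathbb E[\psi\Lambda_e]$, where
$$\Lambda_e=\Big(1+\frac{a^2}R\Big)\langle Z,V\rangle+\frac a{\sqrt R}\langle V,U\rangle+\frac aR\Big(|U|^2-|Z|^2+\frac a{\sqrt R}\langle Z,U\rangle\Big).\tag{9}$$
Since $\Lambda_e$ is determined by the end of step $t_e$, we may replace $\psi$ by the indicator that the output lies in $\mathcal S$.

**Step 5: Sum and integrate.** When all $a_e$ are positive, $F$ is the integral of a bounded function against the Gaussian density of $(a_eZ_e)_e$, so it is smooth. By (8), it is Lipschitz everywhere. The chain rule and Hölder's inequality give $|f'|\le f^{1-1/q}\|\sum_e\Lambda_e\|_q$, and hence
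$$|f(\sqrt2)^{1/q}-f(0)^{1/q}|\le\frac1q\int_0^{\sqrt2}\Big\|\sum_e\Lambda_e\Big\|_q\,da.\tag{10}$$

We bound the three terms of (9) in turn.

- The vector $Z_e$ is independent of $V_e$ and all earlier pairs $(Z_{e'},V_{e'})$ jointly. So (2) and (6) give $\|\sum_e\langle Z_e,V_e\rangle\|_q\le\sqrt{qK}\,A$.
- Since (6) holds conditionally on $U$, (1) gives $\|\langle V,U\rangle\|_q\le A\sqrt{dq}$.
- By (1), $\|\langle Z,U\rangle\|_q\le q\sqrt d$. Also, $|U|^2-|Z|^2=\langle U+Z,U-Z\rangle$ has the law of $2\langle Z,U\rangle$. Since $a\le\sqrt R$, the last bracket in (9) has norm at most $3q\sqrt d$.

We have $\int_0^{\sqrt2}(1+a^2/R)\,da\le2$ and $\int_0^{\sqrt2}a\,da=1$. The right side of (10) is therefore at most
$$6\lambda\sqrt K\log_2R+3\lambda K\sqrt{d/R}\,\log_2R+3K\sqrt d/R .$$
Adding (5) proves (4).

Finally, take $q=\ln(1/\delta)$. If $P(\mathcal S)\le\delta$, there is nothing to prove. Otherwise $P(\mathcal S)^{1/q}>1/e$, and (4) gives $P'(\mathcal S)\ge(1-x)^qP(\mathcal S)$ with $x=7e\,\Gamma\log_2R\le1/2$. On this range $1-x\ge e^{-1.4x}$, and $1.4\cdot7e<27$. The other direction is identical. □

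*Proof of Corollary 3.2.* Couple the two runs so that they sample the records of $D$ identically. A binomial variable with mean $m$ is at least $u$ with probability at most $e^{2m-u}$, and is zero with probability at most $e^{-m}$. So $x_*$ is sampled more than $K$ times with probability at most $\delta/2$.

For $j\in S(x_*)$, let $m_j$ be the expected number of records of $B_t$ that look up $j$. If $m_j>\kappa/3$, then $j$ is solo at a given step with probability at most $e^{-\kappa/3}$. If $m_j\le\kappa/3$, then a given batch has more than $\kappa$ such records with probability at most $e^{-\kappa/3}$. A union bound over rows and steps costs $sTe^{-\kappa/3}=\delta/2$.

With probability at least $1-\delta$, the schedule thus satisfies the hypotheses of Theorem 3.1. Choose $R$ with $R_0\le R<2R_0$. Then $\Gamma\le3\lambda\sqrt K$, and $\varepsilon\le1$ ensures $\Gamma\log_2R\le1/40$. Apply the theorem and average over schedules. □

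**Remark 1:** How does this compare with earlier guarantees? On the same fixed schedule, the two runs of DP-SGD are $(\sqrt K/z)$-close. With unit batches and $\rho\ge R_0$, EANA pays an additional $\sqrt s$ and logarithmic factors. The bound of [4] improves with $C_0$, and can be smaller than ours for linear losses when all items are frequent. Ours covers every loss and every dataset, including $C_0=0$. We have not optimized the constants. The result gives no useful $\varepsilon$ at the multipliers $0.001$ and $0.01$ used in the experiments of [4].

**Remark 2:** The initialization is used in only one place, to ensure that each row has $R$ earlier increments. Once a row has been looked up at $R$ steps, the window in Step 2 consists entirely of training noise. This is why forgetting the initialization does no harm. Estimate (6) is related to the classical bound on the Fisher information of a stationary diffusion by its mean squared drift [5]. Here we need all moments, at a fixed time, and conditionally on the rest of the model.

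**Remark 3:** The guarantee is compatible with learning. Take $n$ i.i.d. records with convex $L$-Lipschitz losses and no dense parameters. Make one pass with unit batches and release $\theta_t$ for a uniform $t\in\{0,\dots,n-1\}$. Theorem 3.1 applies for each $t$. The usual SGD telescoping bounds the expected excess population risk over a comparator $\theta^*$ by
$$\frac{\mathbb E\big[|\theta_0-\theta^*|^2-|\theta_n-\theta^*|^2\big]}{2\eta n}+\frac{\eta(L^2+\sigma^2d)}2 .$$
Rows that are never looked up cancel in the numerator. At most $nd$ coordinates remain, chosen independently of $\theta_0$, so the numerator is at most $|\theta^*|^2+nd\rho\eta^2\sigma^2$. For fixed $z$ and $\rho$, the best $\eta$ gives
$$L|\theta^*|\sqrt{\big(1+z^2d(1+\rho)\big)/n}.$$
It suffices to take $z=\tilde O(\sqrt s/\varepsilon)$ and $\rho=\tilde O(d+\sqrt d/\varepsilon)$, so this rate does not depend on the vocabulary size.

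## 4 EVALUATION

We evaluate the guarantee against attacks whose success we can prove. Recall that $(\varepsilon,\delta)$-indistinguishability bounds the total variation distance $\mathrm{TV}$ by $\varepsilon+\delta$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 4.1 Membership Attacks

**Theorem 4.1.** *Let $s,k,K$ be positive integers and let $z>0$.*

*(a) For every $\rho\ge K$, there are a model, a loss and a neighboring pair of schedules, with batches of size at most one, such that*
$$\mathrm{TV}(P,P')\ge c\min\Big\{1,\ \frac{\sqrt{sK}}z+\frac Kz\sqrt{\frac d\rho}+\frac{K\sqrt d}\rho\Big\}.$$

*(b) For every $\rho\ge C$ and every even $T$, under Poisson sampling with $p=1/T$, there are a loss and neighboring datasets with $\mathrm{TV}(P,P')\ge c\min\{1,\sqrt s/z\}$.*

For unit batches, part (a) matches the first and third terms of $\Gamma$, and matches the second up to a factor $\sqrt s$. Theorem 3.1 is therefore tight up to logarithms when $\rho\ge dK$, and for all $\rho\ge K$ when $s$ is bounded. Part (b) shows that Corollary 3.2 is tight up to logarithms for one epoch. It also separates EANA from DP-SGD, whose one-epoch privacy loss tends to zero with $p$ at any fixed $z$.

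*Proof of Theorem 4.1.* Use units in which $\eta\sigma=1$. A noise addition has variance 1, the initial variance is $\rho$, and a record may move the model by up to $1/z$. In every construction, $x_*$ looks up $s$ rows and has zero loss. Adding an arbitrarily small linear term gives it a nonzero gradient without affecting the bounds.

We combine weak signals by majority vote. For $n$ independent coins with heads probability $\frac12+u$, let $\frac12+h(u)$ be the probability of a majority of heads, discarding one coin if $n$ is even. For odd $n$,
$$h'(u)=n\binom{n-1}{(n-1)/2}\Big(\frac14-u^2\Big)^{(n-1)/2}.$$
So $h$ is odd and increasing, and
$$c\sqrt n\,u\le h(u)\le C\sqrt n\,u\qquad\text{for }0\le u\le 1/(2\sqrt n).\tag{11}$$
Suppose $n$ statistics $X_i\in[-1,1]$ are i.i.d. under each hypothesis, with means $m$ and $m-\gamma$. Toss coin $i$ with heads probability $\frac12+(m-X_i)/4$. By (11),
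$$\mathrm{TV}\ge c\min\{1,|\gamma|\sqrt n\}.\tag{12}$$
For part (a), it suffices to attain each of the three terms separately.

**The variance attack.** Let $D$ be empty and use $x_*$ for $K$ steps. Its $d$ coordinates are i.i.d. $\mathcal N(0,\rho)$ under $P$ and $\mathcal N(0,\rho+K)$ under $P'$. The mean of $\cos(\theta_i/\sqrt\rho)$ changes by $e^{-1/2}(1-e^{-K/(2\rho)})\ge cK/\rho$. Now (12) gives the third term.

**The ripple attack.** Other records imprint a periodic pattern on the law of each row, and the noise of $x_*$ blurs it. Give each of the $s$ rows its own record, with a cosine loss that moves the row's first coordinate $u$ by $-\beta\sin(\omega u)$, where $\beta\le1/z$.

Consider any schedule in which this record is used $N$ times. Let $v$ be $\rho$ plus the total number of noise additions to the row. Let $v_i$ be $\rho$ plus the number before the record's $i$-th use. Then the final coordinate satisfies
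$$\Big|\,\mathbb E\cos(\omega u)-e^{-\omega^2v/2}-\frac{\omega\beta}2\sum_{i=1}^Ne^{-\omega^2(v-v_i)/2}\big(1-e^{-2\omega^2v_i}\big)\Big|\le\frac{(N\omega\beta)^2}2.\tag{13}$$
Indeed, each noise addition multiplies $\mathbb E\cos(\omega u)$ by $e^{-\omega^2/2}$. Each gradient step adds $\omega\beta\,\mathbb E\sin^2(\omega u)$, with Taylor error at most $(\omega\beta)^2/2$. Before the $i$-th use, $u$ is within $(i-1)\beta$ of an $\mathcal N(0,v_i)$ variable. So $\mathbb E\sin^2(\omega u)$ is within $(i-1)\omega\beta$ of $(1-e^{-2\omega^2v_i})/2$. Summing the errors gives (13).

Take $\omega=K^{-1/2}$ and $\beta=\min\{1/z,\,1/(4\sqrt K)\}$. Use each of the $s$ records $K$ times, and then use $x_*$ for $K$ steps. Under $P$, (13) gives
$$\mathbb E\cos(\omega u)\ge\beta\sqrt K\Big(\tfrac12e^{-1/2}(1-e^{-2})-\tfrac18\Big)\ge\beta\sqrt K/8 .$$
Under $P'$, this mean is multiplied by $e^{-1/2}$. The rows are independent, so (12) gives the first term.

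**The clock attack.** In high dimension, the squared norm of a random walk counts its steps. Other records can store a reading of this clock.

Fix a large constant $C_1$. If $dK/\rho\le C_1$, the second term is at most a constant times the first. If $K\sqrt d\ge\rho$, the variance attack already gives a constant distance. In the remaining case, $r=\lfloor dK^2/(C_1\rho)\rfloor$ satisfies $K\le r\le\rho$.

Let $u\in\mathbb R^d$ collect the $s$ rows, and add dense parameters $y\in\mathbb R^2$, initialized as a standard Gaussian. Put $\omega=\pi/(dK)$ and $\mathbf n(\phi)=(\cos\phi,\sin\phi)$. Use $r$ records, indexed by $t=0,\dots,r-1$, followed by $K$ steps for $x_*$. Record $t$ looks up all $s$ rows, does not move $u$, and moves $y$ by
$$\mathbf n\big(\omega(|u|^2-dt)\big)/z .$$
These vector fields are not gradients, but clipped gradients approximate them. Take a smooth loss that is affine, with the required slope, on all but a thin boundary layer of each cell of a fine grid. Its clipped update converges boundedly and locally in measure to the field. All iterates have densities, so the chain rule shows that the KL divergence between the resulting runs tends to zero. It therefore suffices to analyze the fields themselves.

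Let $u_t$ be the value of $u$ after $t$ noise additions. Then $A_t=|u_t|^2-dt$ is a martingale. For $t<r+K$, its increments have variance $4d(\rho+t)+2d\le12d\rho$. Since $r+K\le2r$, Kolmogorov's inequality gives
$$\Pr\Big(\max_{t\le r+K}\omega|A_t-A_0|>\tfrac12\Big)\le96\,\omega^2d\rho r\le96\pi^2/C_1\le\tfrac14 .$$

The attacker computes $\phi=\omega(|u|^2-dr)$ from the final model. This equals $\omega A_r$ under $P$ and $\omega A_{r+K}+\pi$ under $P'$. Given the path of $u$, the statistic $\langle y,\mathbf n(\phi)\rangle$ is Gaussian with variance $1+r+K\le3r$ and mean
$$z^{-1}\sum_{t<r}\cos(\phi-\omega A_t).$$
This mean always has absolute value at most $r/z$. With probability at least $3/4$, it is at least $r/(2z)$ under $P$ and at most $-r/(2z)$ under $P'$.

Let $H(x)=\Pr(0<\mathcal N(0,1)<x)$ and $x=r/(2z\sqrt{1+r+K})$. Since $H(2x)\le2H(x)$, the statistic is positive under $P$ with probability at least
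$$\tfrac12+\tfrac34H(x)-\tfrac14H(2x)\ge\tfrac12+\tfrac14H(x).$$
By the same calculation, that probability is at most $\frac12$ under $P'$. Hence $\mathrm{TV}\ge c\min\{1,\sqrt r/z\}$. This gives the second term and proves (a).

**Poisson sampling.** Let $D$ consist of the $s$ ripple records, with $\omega=1$ and $\beta=\min\{1/z,\,c_0/\sqrt s\}$ for a small constant $c_0$. Condition on the set $I$ of steps at which $x_*$ is sampled. The rows are then i.i.d., and $I=\emptyset$ gives the law $P$. Let $m(I)$ be the conditional mean of $\cos u$.

Apply (13) and average over the sampling of the row's own record, for which $\mathbb EN=1$ and $\mathbb EN^2\le2$. Adding $x_*$ can only increase $v$ and each $v-v_i$. With probability at least $1/(2e)$, the row's record is sampled exactly once, in the first half of training. If $I$ meets the second half, then $v-v_1$ rises from 1 to at least 2 on this event. Since $(e^{-1/2}-e^{-1})/(4e)>1/50$,
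$$m(\emptyset)-m(I)\ge\beta\Big(\tfrac1{50}\,\mathbf 1\{I\text{ meets the second half}\}-\nu\Big),\qquad \nu=e^{-2\rho}+2\beta .$$
The set $I$ meets the second half with probability at least $1-e^{-1/2}>1/3$.

For each row, toss a coin with heads probability $\frac12+(m(\emptyset)-\cos u)/4$. The majority is fair under $P$. For $\nu<1/50$, its bias under $P'$ is at least
$$\tfrac13\,h\big(\beta(\tfrac1{50}-\nu)/4\big)-h(\beta\nu/4).$$
By (11), this is at least $c\beta\sqrt s$ once $c_0$ is small enough and $\rho$ exceeds a large enough constant. This proves (b). □

### 4.2 Necessity of the Assumptions

**The initialization must be secret.** Suppose $\theta_0$ is published, the schedule is fixed, and $x_*$ uses a row that nobody else does. That row changes if and only if $x_*$ is present, so $\mathrm{TV}=1$ at every noise level.

**The noise must follow the lookups.** Suppose instead that noise is skipped whenever the computed gradient happens to vanish. Take one scalar row and $n$ records with the convex loss $\max\{0,|\theta|-a\}$. The row freezes when it enters $[-a,a]$, which happens with probability tending to 1 as $n\to\infty$. A final record $x_*$ with a nonzero linear loss moves it out again with probability at least $1-a/(\eta\sigma)$. For every $z$ and $\rho$, the distance can thus be made arbitrarily close to 1. The distinction matters for losses with flat regions, such as margin losses.

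## 5 CONCLUSION

With a secret Gaussian initialization and noise on every looked-up row, EANA releases a differentially private final model on every dataset and for every per-record loss. Relative to DP-SGD, it pays a factor $\sqrt s$ up to logarithms and, in the one-epoch worst case, loses amplification by subsampling. Two questions remain open: the exact dependence on $s$ of the middle term of $\Gamma$, which matters only when $\rho<dK$, and whether the guarantee extends to optimizers with internal state.

## REFERENCES

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. 2016. Deep Learning with Differential Privacy. In *CCS*.

[2] J. M. Altschuler and K. Talwar. 2022. Privacy of Noisy Stochastic Gradient Descent: More Iterations without More Privacy Loss. In *NeurIPS*. arXiv:2205.13710.

[3] M. S. M. S. Annamalai. 2024. It's Our Loss: No Privacy Amplification for Hidden State DP-SGD With Non-Convex Loss. In *AISec*. arXiv:2407.06496.

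[4] D. Berlowitz, M. Chen, S. Chien, L. Ning, S. Song, and Y. Xue. 2022. EANA: Reducing Privacy Risk on Large-scale Recommendation Models. In *RecSys*.

[5] V. I. Bogachev and M. Röckner. 1995. Regularity of Invariant Measures on Finite and Infinite Dimensional Spaces and Applications. *J. Funct. Anal.* 133.

[6] J. Dong, A. Roth, and W. J. Su. 2022. Gaussian Differential Privacy. *J. R. Stat. Soc. B* 84.

[7] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. 2018. Privacy Amplification by Iteration. In *FOCS*.

[8] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, and P. Manurangsi. 2024. Differentially Private Optimization with Sparse Gradients. arXiv:2404.10881.

[9] B. Ghazi, Y. Huang, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, and C. Zhang. 2023. Sparsity-Preserving Differentially Private Training of Large Embedding Models. In *NeurIPS*. arXiv:2311.08357.

[10] D. Gupta, M. Razaviyayn, and V. Sharan. 2025. On the Inherent Privacy of Zeroth Order Projected Gradient Descent. arXiv:2507.05610.

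[11] S. L. Hyland and S. Tople. 2019. An Empirical Study on the Intrinsic Privacy of SGD. arXiv:1912.02919.

[12] J. Lim, Y. Kwon, R. Hwang, K. Maeng, G. E. Suh, and M. Rhu. 2024. LazyDP: Co-Designing Algorithm-Software for Scalable Training of Differentially Private Recommendation Models. In *ASPLOS*.

[13] N. Ponomareva et al. 2023. How to DP-fy ML: A Practical Guide to Machine Learning with Differential Privacy. arXiv:2303.00654.

[14] M. Talagrand. 1996. Transportation Cost for Gaussian and Other Product Measures. *Geom. Funct. Anal.* 6.

[15] J. Ye, Z. Zhu, F. Liu, R. Shokri, and V. Cevher. 2023. Initialization Matters: Privacy-Utility Analysis of Overparameterized Neural Networks. In *NeurIPS*. arXiv:2310.20579.

[16] M. Zakai. 1967. Some Moment Inequalities for Stochastic Integrals and for Solutions of Stochastic Differential Equations. *Israel J. Math.* 5.

[17] H. Zhang, I. Mironov, and M. Hejazinia. 2021. Wide Network Learning with Differential Privacy. arXiv:2103.01294.
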